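# A short proof of weak convergence of an inertial proximal point algorithm under corrected control conditions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the weak convergence theorem of S. Tiammee and J. Tiammee for a common solution of a convex minimization problem, a monotone equilibrium problem and a fixed point problem for nonexpansive mappings with the NST-condition (I) in a Hilbert space. One inequality handles all three problems. We assume that a common solution exists, that the inertial terms are summable, and that the resolvent parameters and a combined averaging coefficient stay away from zero. The original statement omits two lower bounds that its proof uses, and examples show that it is false without them. Our conditions are weaker than those used in the original proof.

*2010 Mathematics Subject Classification.* 47H09; 47H10; 47J25.

*Key words and phrases.* proximal point algorithm; equilibrium problem; nonexpansive mapping; monotone bifunction; weak convergence.

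## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. A proper, convex and lower semi-continuous function $g:H\to(-\infty,\infty]$ can be minimized by the proximal point algorithm

$$x_{n+1}=\operatorname*{argmin}_{u\in H}\Big[g(u)+\frac1{2\lambda_n}\|u-x_n\|^2\Big], \tag{1.1}$$

which goes back to Martinet [10] and Rockafellar [15]. We write $\operatorname{argmin}g$ for the set of minimizers.

Given a nonempty set $K\subset H$ and a bifunction $h:K\times K\to\mathbb R$, the equilibrium problem asks for a point of

$$EP(h)=\{x\in K: h(x,y)\ge0\ \text{ for all }y\in K\}. \tag{1.2}$$

The fixed point problem for $T:H\to H$ asks for a point of $F(T)=\{x:Tx=x\}$. As Blum and Oettli [2] pointed out, minimization and fixed point problems are both equilibrium problems.

In 2020, Hanjing and Suantai [7] and Kaewkhao et al. [8] studied inertial methods for a family of nonexpansive mappings. In 2024, S. Tiammee and J. Tiammee [17] combined such a method with the step (1.1) and an equilibrium step, obtaining Algorithm (3.8) below. Their main result [17, Theorem 3.1] asserts weak convergence to a common solution of the three problems.

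That statement needs a correction. It places no positive lower bound on the proximal parameters $\lambda_n$ or on $\gamma_n(1-\gamma_n)$, where $\gamma_n$ is the first averaging parameter. Its proof, however, uses

$$\lambda_n\ge\lambda>0\qquad\text{and}\qquad\liminf_{n\to\infty}\gamma_n(1-\gamma_n)>0. \tag{1.3}$$

The first bound is invoked explicitly before [17, (3.15)]. The second is needed where the factor $\gamma_n(1-\gamma_n)$ is cancelled to obtain $\|s_n-T_ns_n\|\to0$. If either bound is simply omitted, the statement is false (Examples 4.1 and 4.2). We prove the theorem under (1.3), and more generally under

$$\liminf_{n\to\infty}\lambda_n>0\qquad\text{and}\qquad\liminf_{n\to\infty}\big[\gamma_n(1-\gamma_n)+(1-\alpha_n)\beta_n(1-\beta_n)\big]>0, \tag{1.4}$$

where $\alpha_n,\beta_n$ are the other two averaging parameters.

The proof in [17] rests on eight quoted lemmas and treats each of the three problems by a different argument. We know of no other proof for this algorithm. The closest work is the general theory of composite iterations. Combettes and Yamada [6, Theorem 3.5] treat compositions of averaged mappings with summable errors, and Combettes and Glaudin [4, Theorem 3.1] include inertia. Both leave it to the user to show that weak cluster points are solutions. Cegielski, Reich and Zalas [3, Section 5] transfer this property from the factors to their products and convex combinations. Khatibzadeh and Mohebbi [9, Section 3] verify it for one class of mappings at a time. A proof assembled from these results needs a calculus of compositions and a separate closedness result for each problem. Here the single inequality (2.7) gives the estimates for both resolvent steps and all three closedness statements.

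The underlying ideas are classical. Testing monotonicity at the resolvent of a point is the argument by which surjectivity of $I+A$ gives maximality of a monotone operator $A$; see Minty [11], and [1, 5] for bifunctions. Adding the estimates of successive steps is standard [3, 6]. The treatment of summable errors is as in [16], and the uniqueness argument at the end is Opial's [14]. What we add is the short arrangement of these ideas, the condition (1.4) and the counterexamples.

Section 2 contains the definitions and the basic inequality. The convergence theorem is proved in Section 3, and the examples are in Section 4.

## 2. Preliminaries

Expanding the inner product shows that, for $a,b\in H$ and $t\in[0,1]$,

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2. \tag{2.5}$$

A *weak cluster point* of a sequence is the weak limit of a subsequence.

**Definition 2.1.** A mapping $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. Following [13], a sequence $\{T_n\}$ with $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$ satisfies the *NST-condition (I) with $T$* if $a_n-T_na_n\to0$ implies $a_n-Ta_n\to0$ for every bounded sequence $\{a_n\}$.

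**Definition 2.2.** A bifunction $h:K\times K\to\mathbb R$ is *monotone* if $h(x,y)+h(y,x)\le0$ for all $x,y\in K$. For such $h$, $r>0$ and $a\in H$, we write $b=R_r^ha$ if $b\in K$ and

$$h(b,y)\ge\frac1r\langle a-b,\,y-b\rangle\qquad\text{for all }y\in K. \tag{2.6}$$

There is at most one such $b$, as one sees by testing two solutions at each other and adding. The mapping $R_r^h$ is the *resolvent* of $h$, written $T_r^h$ in [17]. Directly from (2.6), $v\in EP(h)$ if and only if $v=R_1^hv$.

We use three monotone bifunctions. For each of them, $R_1^h$ is defined on all of $H$.

1. *Equilibrium.* Let $f:H\times H\to\mathbb R$ satisfy, for all $x,y,z\in H$:
   - (A1) $f(x,x)=0$;
   - (A2) $f$ is monotone;
   - (A3) $\limsup_{t\to0^+}f(tz+(1-t)x,y)\le f(x,y)$;
   - (A4) $f(x,\cdot)$ is convex and lower semi-continuous.

   Then $R_r^fa$ exists for all $a\in H$ and $r>0$ [2, 5]. The definition of the algorithm already presupposes this.

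2. *Minimization.* Let $h_g(x,y)=g(y)-g(x)$ on $K=\{g<\infty\}$, so that $EP(h_g)=\operatorname{argmin}g$. The function $g+\frac1{2r}\|\cdot-a\|^2$ has a unique minimizer $b$ [12], as (1.1) presupposes. Comparing its values at $b$ and $b+t(y-b)$, for $y\in K$ and $0<t\le1$, gives by convexity
   $$g(y)-g(b)\ge\frac1r\langle a-b,y-b\rangle-\frac t{2r}\|y-b\|^2.$$
   Letting $t\to0$ shows that $b=R_r^{h_g}a$.

3. *Fixed points.* For nonexpansive $T$, let $h_T(x,y)=\langle x-Tx,y-x\rangle$ on $K=H$, so that $EP(h_T)=F(T)$. It is monotone because $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$. The relation $b=R_1^{h_T}a$ means $a=2b-Tb$. It has a solution because $b\mapsto\frac12(a+Tb)$ is a contraction.

**Lemma 2.1.** *Let $h$ be a monotone bifunction such that $R_1^h$ is defined on all of $H$.*

*(i) If $v\in EP(h)$ and $b=R_r^ha$, then $\|b-v\|^2\le\|a-v\|^2-\|a-b\|^2$.*

*(ii) If $b_n=R_{r_n}^ha_n$ is a bounded sequence, $a_n-b_n\to0$ and $\liminf_n r_n>0$, then every weak cluster point of $\{b_n\}$ lies in $EP(h)$.*

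*Proof.* For $b=R_r^ha$ and $q=R_1^hp$, (2.6) and monotonicity give

$$\frac1r\langle a-b,\,q-b\rangle+\langle p-q,\,b-q\rangle\le h(b,q)+h(q,b)\le0. \tag{2.7}$$

(i) Take $p=q=v$. Then $\langle a-b,b-v\rangle\ge0$, and the claim follows by expanding $\|(a-b)+(b-v)\|^2$.

(ii) Let $b_n\rightharpoonup p$ along a subsequence, and take $(a,b,r)=(a_n,b_n,r_n)$. Along this subsequence the first term of (2.7) tends to $0$ and the second tends to $\|p-q\|^2$. Hence $p=q=R_1^hp$, that is, $p\in EP(h)$. □

## 3. Main results

We work with the same data as [17]:

- $g:H\to(-\infty,\infty]$ is proper, convex and lower semi-continuous;
- $f:H\times H\to\mathbb R$ satisfies (A1)–(A4);
- $T,T_1,T_2,\dots:H\to H$ are nonexpansive, with $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$;
- $\{T_n\}$ satisfies the NST-condition (I) with $T$;
- $\Omega:=\operatorname{argmin}g\cap EP(f)\cap\bigcap_nF(T_n)\ne\emptyset$.

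Let $\theta_n,\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\lambda_n,r_n>0$. Starting from arbitrary $x_0,x_1\in H$, the algorithm of [17] is

$$\begin{cases}
s_n=x_n+\theta_n(x_n-x_{n-1}),\\
w_n=(1-\gamma_n)s_n+\gamma_nT_ns_n,\\
u_n=\operatorname*{argmin}_{u\in H}\big[g(u)+\frac1{2\lambda_n}\|u-w_n\|^2\big],\\
y_n=R^f_{r_n}u_n,\\
z_n=(1-\beta_n)y_n+\beta_nT_ny_n,\\
x_{n+1}=(1-\alpha_n)T_nz_n+\alpha_nT_ny_n,\qquad n\ge1.
\end{cases} \tag{3.8}$$

Put $e_n=\theta_n\|x_n-x_{n-1}\|$, $\sigma_n=\|s_n-T_ns_n\|$ and $\rho_n=\|y_n-T_ny_n\|$.

**Lemma 3.2.** *If $\sum_ne_n<\infty$, then $\lim_n\|x_n-v\|$ exists for every $v\in\Omega$, and*

$$D_n:=\gamma_n(1-\gamma_n)\sigma_n^2+\|w_n-u_n\|^2+\|u_n-y_n\|^2+(1-\alpha_n)\beta_n(1-\beta_n)\rho_n^2\to0.$$

*Proof.* Let $v\in\Omega$, so that $\|T_nx-v\|\le\|x-v\|$ for all $x$. By (2.5) and Lemma 2.1(i),

$$\begin{aligned}
\|w_n-v\|^2&\le\|s_n-v\|^2-\gamma_n(1-\gamma_n)\sigma_n^2,\\
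\|u_n-v\|^2&\le\|w_n-v\|^2-\|w_n-u_n\|^2,\\
\|y_n-v\|^2&\le\|u_n-v\|^2-\|u_n-y_n\|^2,\\
\|x_{n+1}-v\|^2&\le(1-\alpha_n)\|z_n-v\|^2+\alpha_n\|y_n-v\|^2\\
&\le\|y_n-v\|^2-(1-\alpha_n)\beta_n(1-\beta_n)\rho_n^2.
\end{aligned}$$

Adding gives $0\le D_n\le\|s_n-v\|^2-\|x_{n+1}-v\|^2$. In particular,

$$\|x_{n+1}-v\|\le\|s_n-v\|\le\|x_n-v\|+e_n. \tag{3.9}$$

Thus $\|x_n-v\|+\sum_{k\ge n}e_k$ is nonincreasing, so $\|x_n-v\|$ converges. By (3.9), $\|s_n-v\|$ has the same limit, and therefore $D_n\to0$. □

**Theorem 3.1.** *Under the assumptions listed above, let $\{x_n\}$ be generated by (3.8), and suppose that*

(a) $\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty$;

(b) $\liminf_nr_n>0$ *and* $\liminf_n\lambda_n>0$;

(c) $\liminf_nc_n>0$, *where* $c_n=\gamma_n(1-\gamma_n)+(1-\alpha_n)\beta_n(1-\beta_n)$.

*Then $\{x_n\}$ has a weak limit, and this limit belongs to $\Omega$.*

*Proof.* By Lemma 3.2, $\{x_n\}$ is bounded, $w_n-u_n\to0$ and $u_n-y_n\to0$. Since $c_n\min\{\sigma_n,\rho_n\}^2\le D_n$, condition (c) gives $\min\{\sigma_n,\rho_n\}\to0$. As $w_n$ lies on the segment from $s_n$ to $T_ns_n$,

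$$\rho_n\le\|y_n-T_ns_n\|+\|s_n-y_n\|\le\sigma_n+2\|y_n-w_n\|.$$

Hence $\rho_n\le\min\{\sigma_n,\rho_n\}+2\|y_n-w_n\|\to0$, and

$$\|x_{n+1}-y_n\|\le\|T_nz_n-T_ny_n\|+\rho_n\le2\rho_n\to0.$$

So $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ are bounded and have the same weak cluster points, and the NST-condition gives $y_n-Ty_n\to0$. Now apply Lemma 2.1(ii) to

$$u_n=R^{h_g}_{\lambda_n}w_n,\qquad y_n=R^f_{r_n}u_n,\qquad y_n=R_1^{h_T}(2y_n-Ty_n).$$

It shows that every weak cluster point of $\{x_n\}$ lies in $\operatorname{argmin}g\cap EP(f)\cap F(T)\subset\Omega$.

If $p$ and $p'$ are two such points, then

$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$

converges by Lemma 3.2. Passing to the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. The bounded sequence $\{x_n\}$ therefore has exactly one weak cluster point and converges weakly to it. □

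**Remark 3.1.**

(i) The proof does not use the resolvent identity, the comparison of resolvents with different parameters, the demiclosedness principle or Opial's condition, all of which occur in [17]. It also needs no averagedness constants or composition theorems.

(ii) The existence theorem for $R_r^f$ does not carry the difficulty. Beyond defining the algorithm, it only supplies the point $q$ in Lemma 2.1(ii), and the usual Minty argument can replace that use. Indeed, (A2) and (2.6) give $\limsup_nf(y,b_n)\le0$, so $f(y,p)\le0$ for all $y$ by (A4). For $p_t=ty+(1-t)p$ with $0<t\le1$,
$$0=f(p_t,p_t)\le tf(p_t,y)+(1-t)f(p_t,p)\le tf(p_t,y),$$
and (A3) yields $f(p,y)\ge0$.

Restoring the bounds (1.3) to the statement in [17] gives the following special case.

**Corollary 3.1** ([17, Theorem 3.1], corrected). *Under the assumptions listed above, let $\{x_n\}$ be generated by (3.8). Suppose that $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$, that $\{\beta_n\}$ lies in a compact subinterval of $(0,1)$, that $\liminf_nr_n>0$, and that (1.3) holds. Then $\{x_n\}$ converges weakly to an element of $\Omega$. The second condition in (1.3) may be replaced by $\limsup_n\alpha_n<1$.*

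*Proof.* In either case one of the two nonnegative summands of $c_n$ has positive lower limit, so Theorem 3.1 applies. □

The further bound $\alpha_n\ge a>0$, used in the proof of [17, Lemma 3.10], is not needed.

## 4. Numerical Examples

The first two examples can be computed exactly. Both satisfy all the printed hypotheses of [17, Theorem 3.1] and violate its conclusion. In both we take $f=0$, $T_n=T$, $\theta_n=0$, $\beta_n=\frac12$ and $r_n=1$.

**Example 4.1** (the bound on $\lambda_n$ cannot be omitted). Let $H=\mathbb R$, $g(x)=x^2/2$ and $T=I$, so that $\Omega=\{0\}$. Take $\alpha_n=\gamma_n=\frac12$, $\lambda_n=\frac1{n(n+2)}$ and $x_0=x_1=1$. Then $x_{n+1}=x_n/(1+\lambda_n)$, and by induction

$$x_n=\frac{n+1}{2n}\longrightarrow\frac12\notin\Omega.$$

**Example 4.2** (condition (c) cannot be omitted). Let $H=\mathbb R$, $g=0$ and $T=-I$, so that $\Omega=\{0\}$. Take $\lambda_n=1$, $\gamma_n=1-\alpha_n=4^{-n}$ and $x_0=x_1=1$. Then $y_n=(1-2\gamma_n)x_n$ and $z_n=0$, so

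$$x_{n+1}=-(1-4^{-n})(1-2\cdot4^{-n})\,x_n.$$

The signs alternate, and $|x_n|$ has a positive limit because $\sum_n4^{-n}<\infty$. Hence $\{x_n\}$ diverges.

For constant parameters $\alpha,\gamma\in[0,1]$ and $\beta\in(0,1)$, condition (c) is also necessary for the theorem to hold for all data. It fails only when $\alpha=1$ and $\gamma\in\{0,1\}$. In that case take $g=0$ and let $T$ be the rotation of $\mathbb R^2$ through $\pi/2$. The algorithm becomes $x_{n+1}=Tx_n$ or $x_{n+1}=-x_n$, and it diverges whenever $x_1\ne0$.

**Example 4.3.** The experiment in [17, Section 4] uses the parameters

$$\alpha_n=\frac{2n}{5n+1},\quad\beta_n=\frac{2n}{3n+1},\quad\gamma_n=\frac1{3n+1},\quad r_n=\frac n{n+1},\quad\lambda_n=1,\quad\theta_n=2^{-n}.$$

Here $\gamma_n\to0$, so (1.3) fails and the argument of [17] does not apply. However, $c_n\to\frac2{15}$, so (b) and (c) hold.

To check (a), fix $v\in\Omega$ and let $M_n=\max_{k\le n}\|x_k-v\|$. Inequality (3.9) was derived without summability, and it gives $M_{n+1}\le(1+2\theta_n)M_n$. Since $\sum_n\theta_n<\infty$, the sequence $\{x_n\}$ is bounded and (a) follows. Theorem 3.1 therefore gives weak convergence with these parameters for all data satisfying the assumptions of Section 3.
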